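# Sharp limits of the Z-matrix condition in quadratic problems with separable ellipsoidal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zazo and Zazo derived strong duality for quadratic problems with separable constraints from a Z-matrix condition on the objective. For ellipsoidal constraints, we determine what remains when $k$ rows and columns are exempt from this condition. The worst-case ratio of the dual value to the primal value is exactly $k+1$. The approximation threshold, however, is $2$ for every fixed $k\ge1$, unless P = NP. We give an algorithm with ratio $2+\varepsilon$ whose running time is $\varepsilon^{-O(k)}$ times a polynomial. Every constant ratio below $2$ is NP-hard for $k=1$, even if strong duality is promised. Under Gap-ETH, the factor $\varepsilon^{-\Theta(k)}$ in the running time is necessary. Finally, for a Z-matrix Hessian with an arbitrary linear term, the $\mathcal S$-property holds up to a factor $\sqrt2$ in the radii, and no polynomial-time test has a smaller factor unless P = NP.

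## 1 Introduction

Nonconvex quadratic problems with many quadratic constraints are hard in general, and sign conditions are among the few known guarantees of strong duality for them. Zazo and Zazo [1] consider separable constraints, one for each block of variables. They diagonalize the constraints by a congruence and require the transformed objective matrix to be a Z-matrix up to sign changes. We ask how far this requirement can be relaxed when the constraints are ellipsoids.

Exactness under sign conditions goes back to Zhang [2] and to Kim and Kojima [3]. It was extended to graph conditions in [4] and to separable combinations of exact problems in [5]. These results do not bound the gap when the condition fails. Without a sign condition, the gap for ellipsoidal constraints is logarithmic [6, 7]. For convex objectives with unrestricted signs, maximization over a cube is NP-hard to approximate within any factor below $\pi/2$ [8].

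The closest line of work concerns Z-matrix Hessians with arbitrary linear terms over a box, that is, with scalar blocks. Such problems are submodular and can be solved to any additive accuracy in pseudo-polynomial time [9], although their natural semidefinite relaxations have gaps [10, 11]. We show that larger blocks behave differently.

We allow $k$ exceptional rows, in which signs are arbitrary, and prove the following.

1. The worst-case duality ratio is exactly $k+1$ (Theorem 1).
2. For $k=1$, every constant approximation ratio below $2$ is NP-hard, even on instances with no duality gap. Without that promise, the Unique Games Conjecture gives the same bound for blocks of dimension at most two (Theorem 2).
3. The ratio $2+\varepsilon$ is achievable in time $\varepsilon^{-O(k)}$ times a polynomial (Theorem 3). Thus the dual bound is optimal for $k=1$, and it can be beaten for every fixed $k\ge2$.
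4. Under Gap-ETH, this running time is optimal up to the constant in the exponent (Theorem 4).

The upper bound in Theorem 1 is a short extension of the argument in [1–3]. The main contribution is the matching bounds of Theorems 2–4.

Section 2 formulates the problem and its dual. Section 3 determines the duality gap, Section 4 proves hardness, and Section 5 presents the algorithm. Section 6 applies the results to robust quadratic inequalities. Several proofs are deferred to Appendices A–C.

### 1.1 Notation

A vector $x\in\mathbb R^p$ has blocks $x_i\in\mathbb R^{n_i}$, $i\in\mathcal N=\{1,\dots,N\}$. The indices $a,j,l$ refer to single coordinates, and $x_P$ is the subvector on a coordinate set $P$. The trace of the $i$th diagonal block of $Y$ is $\operatorname{tr}_iY$. A Z-matrix is a symmetric matrix with nonpositive off-diagonal entries. The product of the unit balls is $\mathcal B=\{x:\|x_i\|\le1\ \forall i\in\mathcal N\}$.

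Given $\eta>0$, let $\Theta_k$ be a finite set of rational unit vectors $\theta\in\mathbb R^{k+1}$ with $\theta_{k+1}\ge0$ and
$$\max_{\theta\in\Theta_k}|\theta^Ts|\ge(1-\eta)\|s\|\qquad\forall s\in\mathbb R^{k+1}.\tag{1}$$
Such a set exists because rational points are dense in the sphere.

## 2 Problem formulation

Problem (QPI) of [1] minimizes $f(x)=x^TA_0x+2b_0^Tx+c_0$ under one quadratic inequality per block. We assume that each inequality defines an ellipsoid with nonempty interior. The congruence of [1, Sect. 3], followed by a scaling, turns these ellipsoids into unit balls.

After subtracting its value at the center, the objective is $(x,t)^TF_0(x,t)$ at $t=1$, and the last diagonal entry of $F_0$ is zero. This form is even in $(x,t)$ and affine in $t$. Hence replacing $t=1$ by one more scalar block $t^2\le1$ preserves the optimal value. It also preserves the semidefinite relaxation value, since the last diagonal entry of the matrix variable can be raised to $1$ at no cost.

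We therefore study
$$v^*=\max\{q(x):x\in\mathcal B\},\qquad q(x)=-x^TF_0x,\tag{QP}$$
for an arbitrary symmetric $F_0$. Every such problem is itself an instance of (QPI).

**Definition 1.** A coordinate set $P$ is *exceptional* if there is a diagonal $\pm1$ matrix $D$ such that $DF_0D$ becomes a Z-matrix when the rows and columns in $P$ are deleted. Problem (QP) has *$k$ exceptional rows* if it has such a set of size at most $k$.

In computational statements, the input is (QP) with rational data of total length $L$, together with $P$. Supplying $P$ is harmless: finding it is an odd cycle transversal problem, solvable in time $2^{O(k)}\operatorname{poly}(L)$ [12]. An algorithm has *ratio* $\rho$ if it returns $x\in\mathcal B$ with $q(x)\ge v^*/\rho$.

### 2.1 Dual formulation

The Lagrangian dual value is
$$\begin{aligned}\bar v&=\min\Big\{\textstyle\sum_i\lambda_i:\ \lambda\ge0,\ F_0+\operatorname{diag}[\lambda_1I_{n_1},\dots,\lambda_NI_{n_N}]\succeq0\Big\}\\&=\max\{-\operatorname{tr}[F_0Y]:\ Y\succeq0,\ \operatorname{tr}_iY\le1\ \forall i\in\mathcal N\}.\end{aligned}\tag{2}$$
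Both programs are strictly feasible, so their values agree and are attained. We have $0\le v^*\le\bar v$, and the $\mathcal S$-property is the equality $v^*=\bar v$. Theorem 4 of [1] gives this equality for $k=0$.

## 3 Analysis of the duality gap

We first record the rounding step of [1–3] in the form that we need.

**Lemma 1.** *Let $P$ be exceptional with sign matrix $D$, and let $W\succeq0$ vanish on the rows in $P$. Then $h_j=D_{jj}\sqrt{W_{jj}}$ satisfies $h_P=0$, $\|h_i\|^2=\operatorname{tr}_iW$ and $q(h)\ge-\operatorname{tr}[F_0W]$.*

*Proof.* The matrices $hh^T$ and $W$ agree on the diagonal and on the rows in $P$. For distinct $j,l\notin P$,
$$(F_0)_{jl}h_jh_l=-|(F_0)_{jl}|\sqrt{W_{jj}W_{ll}}\le(F_0)_{jl}W_{jl}.\qquad\square$$

For lower bounds, an exceptional row can be concentrated in a single entry.

**Lemma 2.** *Suppose that every positive off-diagonal entry of $F_0$ has an index in $P$, where $|P|=k$. For rational $\eta>0$, one can construct in polynomial time an instance with $k$ additional scalar blocks and exactly $k$ positive entries above the diagonal. Its primal value lies in $[v^*,v^*+\eta]$, and its dual value is at least $\bar v$.*

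*Proof.* See Appendix A.

**Theorem 1.** *If (QP) has $k$ exceptional rows, then $\bar v\le(k+1)v^*$. For every $k\ge1$ and $\varepsilon>0$, there is an instance with scalar blocks and only $k$ positive entries above the diagonal such that $\bar v\ge k+1$ and $v^*\le1+\varepsilon$.*

*Proof.* Write an optimal $Y$ in (2) as a Gram matrix, and project its vectors onto the span of those indexed by $P$. This gives
$$Y=\sum_{r=1}^ky^r(y^r)^T+W,$$
where $W\succeq0$ vanishes on the rows in $P$. Take $h$ from Lemma 1. The $k+1$ points $y^1,\dots,y^k,h$ lie in $\mathcal B$, and their objective values sum to at least $\bar v$. This proves the upper bound.

For the example we approximate a ball by slabs, as in [6]. Use scalar blocks $s_1,\dots,s_{k+1}$ and $u_\theta$, $\theta\in\Theta_k$, and set
$$q(s,u)=\|s\|^2-\frac{k+1}{\eta^2}\sum_{\theta\in\Theta_k}(u_\theta-\theta^Ts)^2.$$
Since $\theta_{k+1}\ge0$, every positive off-diagonal entry of $F_0$ involves one of $s_1,\dots,s_k$.

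Let $s$ run through the standard basis, put $u_\theta=\theta^Ts$, and sum the outer products of these $k+1$ points. The sum has unit diagonal and value $k+1$ in (2). Hence $\bar v\ge k+1$.

If a feasible point has $\|s\|\ge(1+\eta)/(1-\eta)$, then (1) gives $|u_\theta-\theta^Ts|\ge\eta$ for some $\theta$, so $q\le0$. Therefore $v^*\le(1+\eta)^2/(1-\eta)^2$. Take $\eta$ small and apply Lemma 2. $\square$

## 4 Hardness of approximation

For $k=1$, the example above confines a pair of scalars $(z,w)$ to the unit disc. We now replace $w$ by many variables, indexed by the vertices of a hypergraph, and impose the slab constraints in mean square over each hyperedge. If the signs of $w$ nearly cancel on every hyperedge, then $|z|=|w_v|=1$ becomes feasible. If every large vertex set contains a hyperedge, the disc constraint persists.

A *weighted $d$-uniform hypergraph* consists of a probability vector $\mu$ on a set $V$ and a probability vector $\pi$ on a set $E$ of $d$-tuples from $V$. It is *$(\eta,\delta)$-dense* if every $I\subseteq V$ with $\mu(I)\ge\eta$ contains tuples of total weight at least $\delta$. For $w\in\mathbb R^V$, let $\bar w_e$ be the mean of $w$ over the tuple $e$.

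**Proposition 1** (Guruswami and Lee [13], two colors). *Fix an integer $Q\ge2$ and $\eta>0$. There is a polynomial-time reduction from 3SAT to $2Q$-uniform hypergraphs with the following properties. A satisfiable formula yields a hypergraph with a two-coloring in which every hyperedge has at least $Q-1$ vertices of each color. An unsatisfiable formula yields one in which every vertex set of measure at least $\eta$ contains a hyperedge.*

We use this with $Q=\lceil1/\eta\rceil$ and uniform $\pi$. In the first case, some $w\in\{\pm1\}^V$ has $|\bar w_e|\le\eta$ for all $e$. In the second, the hypergraph is $(\eta,1/|E|)$-dense.

To reach $d=2$ we use the Unique Games Conjecture (UGC) of Khot [14], for which a proof appears in the preprint [15]. Only Proposition 2 and Theorem 2(c) depend on it.

**Proposition 2.** *Assume the UGC. For every $\eta\in(0,1)$ there is $\delta>0$ such that, for every $\zeta>0$, it is NP-hard to distinguish the following cases for weighted graphs:*

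- *some $w\in[-1,1]^V$ has $\sum_v\mu_vw_v^2\ge1-\eta$ and $\pi\{e:|\bar w_e|>\eta\}\le\zeta$;*
- *the graph is $(\eta,\delta)$-dense.*

*Proof.* See Appendix B.

We describe the reduction for general $k$, since Section 5.2 uses it again. Fix rationals $0<\eta\le1/15$, $\delta>0$ and $\gamma$ with $1-2\eta\le\gamma\sqrt d\le1-\eta$, and put $M=4/(\delta\eta^2)$. Let $g$ be a quadratic form on $\mathbb R^k$ with $g\le3$ on $[-1,1]^k$. Let $\mathcal L$ be a finite set of linear forms on $\mathbb R^k$ that includes the coordinates, and write $\|z\|_{\mathcal L}=\max_{\ell\in\mathcal L}|\ell(z)|$.

The instance has scalar blocks $z_1,\dots,z_k$ and $w_v$, $v\in V$. It also has a block $u_{\ell e\theta}\in\mathbb R^d$ for each $(\ell,e,\theta)\in\mathcal L\times E\times\Theta_1$. Its objective is
$$q=g(z)+\sum_v\mu_vw_v^2-M\sum_{\ell,e,\theta}\pi_e\|u_{\ell e\theta}-T_{\ell e\theta}\|^2,\qquad T_{\ell e\theta}=\gamma\big(\theta_1\ell(z)+\theta_2w_v\big)_{v\in e}.\tag{3}$$

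**Lemma 3.** *Instance (3) has the following properties.*

1. *Every positive off-diagonal entry of $F_0$ involves a coordinate of $z$.*
2. *Let $\|z\|_{\mathcal L}\le1$, $w\in[-1,1]^V$ and $\pi\{e:|\bar w_e|>\eta\}\le\zeta$. Then $(z,w)$ extends to a feasible point with $q\ge g(z)+\sum_v\mu_vw_v^2-2M|\mathcal L||\Theta_1|\zeta$.*
3. *If the hypergraph is $(\eta,\delta)$-dense and $g(z)\le\|z\|_{\mathcal L}^2$ for all $z$, then $v^*\le1+14\eta$.*

*Proof.* See Appendix A.

**Theorem 2.** *Fix $0<\varepsilon<1/2$.*

*(a) For instances with one exceptional row, blocks of dimension $O(1/\varepsilon)$ and $\bar v=2$, it is NP-hard to distinguish $v^*=2$ from $v^*\le1+\varepsilon$.*

*(b) For instances with one positive entry above the diagonal and blocks of dimension $O(1/\varepsilon)$, it is NP-hard to distinguish $v^*\ge2-\varepsilon$ from $v^*\le1+\varepsilon$.*

*(c) Assuming the UGC, (b) holds with blocks of dimension at most two.*

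*Proof.* Choose a rational $\eta\in[\varepsilon/30,\varepsilon/15]$. Use (3) with $k=1$, $g(z)=z^2$ and $\mathcal L=\{z\}$.

We first check that $\bar v=2$. The multipliers $1$ for $z$, $\mu_v$ for $w_v$ and $0$ elsewhere are feasible in (2), so $\bar v\le2$. Conversely, take the two points with $(z,w)=(1,0)$ and $(z,w)=(0,\mathbf 1)$, each with $u=T$. The sum of their outer products has block traces $1$ or $\gamma^2d\le1$, and its value is $2$.

For (a), use the hypergraph of Proposition 1 and $\delta=1/|E|$. In the satisfiable case, part 2 of Lemma 3 with $z=1$ and $\zeta=0$ gives $v^*=2$. Otherwise part 3 gives $v^*\le1+14\eta$. Applying Lemma 2 gives (b).

For (c), take $\delta$ from Proposition 2. This fixes $M$, and we then choose $\zeta=\eta/(2M|\Theta_1|)$. The two cases give $v^*\ge2-2\eta$ and $v^*\le1+14\eta$. Apply Lemma 2 again. $\square$

**Remark 1.** The instances with $v^*=2$ in (a) have the $\mathcal S$-property. Suppose a polynomial-time algorithm had a constant ratio below $2$ on such instances. Stopping it at its time bound and evaluating its output would then decide (a) for small $\varepsilon$. Thus, unless P = NP, the $\mathcal S$-property assumed in [1, Sect. 5] cannot by itself yield a polynomial bound for recovering a primal solution, even approximately.

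**Remark 2.** Our instances have polynomially bounded coefficients. For such instances, dimension two in (c) cannot be lowered to one unless P = NP. With scalar blocks, one can enumerate the exceptional coordinate on a grid and apply submodular minimization [9].

## 5 Algorithms

### 5.1 Ratio $2+\varepsilon$ for any number of exceptional rows

Once $x_P$ is fixed, the exceptional rows contribute only a linear term and a constant. The remaining problem can be solved after enlarging the radii by $\sqrt2$.

**Lemma 4.** *Let $P$ be exceptional, and let $z$ and $\beta>0$ be rational. In time polynomial in $L$ and the lengths of $z$ and $\beta$, one can either detect that no point of $\mathcal B$ has $x_P=z$, or find $x\in\sqrt2\,\mathcal B$ with $x_P=z$ and*
$$q(x)\ge\max\{q(x'):x'\in\mathcal B,\ x'_P=z\}-\beta.$$

*Proof.* The slice is nonempty exactly when $z$, extended by zeros, lies in $\mathcal B$. In that case, maximize $q(m)-\operatorname{tr}[F_0W]$ subject to
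$$m_P=z,\qquad W\succeq0\text{ vanishes on the rows in }P,\qquad\|m_i\|^2+\operatorname{tr}_iW\le1.$$
This is a semidefinite program in $(m,mm^T+W)$, and it relaxes the problem on the slice. With $h$ from Lemma 1, both points $m\pm h$ lie in $\sqrt2\,\mathcal B$ and have $P$-part $z$. Their average objective value is $q(m)+q(h)\ge q(m)-\operatorname{tr}[F_0W]$. Return the better one.

For the running time, first set to zero the free coordinates of any block whose radius is exhausted by $z$. In the remaining coordinates the program is bounded and has an explicit interior ball. The ellipsoid method therefore returns a feasible solution with error $\beta/2$ in polynomial time [16]. Rounding the entries of $h$ toward zero to polynomially many bits costs at most another $\beta/2$. $\square$

It remains to find $x_P$. A uniform grid does not suffice, because the entries of $F_0$ can be exponentially larger than $v^*$. We instead grow a polytope $C\subset\mathbb R^k$ of directions along which $x_P$ can be moved cheaply, and search a net in the norm of $C$. Progress is measured by volume, as in the construction of barycentric spanners [17].

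We use the following result of Dadush [18]. Let $C\subset\mathbb R^k$ be a symmetric convex body, given by a membership oracle and inner and outer radii, and let $\delta\le1/2$. Then a set $\mathcal Z$ with
$$3C\subseteq\mathcal Z+\delta C,\qquad|\mathcal Z|\le\delta^{-O(k)}\tag{4}$$
can be listed deterministically in oracle time $\delta^{-O(k)}$ times a polynomial in the input length.

**Algorithm 1** (input: an estimate $v>0$ of $v^*$; parameter $\delta=\varepsilon/100$).

1. Choose a rational $r\in(0,1]$ of polynomial length with $r^2|(F_0)_{aa}|\le v$ for all $a\in P$. Let $C$ be the $\ell_1$-ball of radius $r$ in $\mathbb R^P$.
2. Compute $\mathcal Z$ satisfying (4).
3. For each $z\in\mathcal Z$, apply Lemma 4 to $z'=z/(1+2\delta)$ with $\beta=\delta v$.
4. If some $z'\notin2C$ yields a point with $q(x)\ge-v$, replace $C$ by $\operatorname{conv}(C\cup\{\pm z'\})$ and go to step 2.
5. Otherwise return $x/\sqrt2$ for the best point $x$ found, or $0$ if none was found.

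**Theorem 3.** *Let $k\ge1$ and $0<\varepsilon\le1/2$. On instances of (QP) with $k$ exceptional rows, the ratio $2+\varepsilon$ is achieved deterministically in time $\varepsilon^{-O(k)}\operatorname{poly}(L)$.*

*Proof.* We may assume $|P|=k$. If $F_0\succeq0$, return $0$. Otherwise a unit eigenvector gives $v^*\ge-\lambda_{\min}(F_0)\ge2^{-\operatorname{poly}(L)}$, and also $v^*\le2^{\operatorname{poly}(L)}$. Run Algorithm 1 for every power of two $v$ in this range and keep the best output. All outputs are feasible.

*Running time.* If $z'\notin2C$, then $\frac34z'+\frac14C$ is disjoint from $C$ and lies in the new polytope. Each update therefore multiplies the volume by at least $1+4^{-k}$. The initial volume is $(2r)^k/k!$, and always $C\subseteq[-1,1]^k$. So there are $2^{O(k)}\operatorname{poly}(L)$ updates, for every estimate $v$.

Membership in $C$ is a linear program. To keep the vertices short, compute the net for $\delta/2$ and round its coordinates to multiples of $\delta r/(2k)$, which preserves (4). The time bound follows.

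*A bound on the bilinear form.* Consider the run with $v\le v^*\le2v$. Put $q(x,y)=-x^TF_0y$ and
$$G=\{x\in\sqrt2\,\mathcal B:q(x)\ge-v^*\},\qquad K=\operatorname{conv}G.$$
For $x,y\in G$ we have $x\pm y\in2\sqrt2\,\mathcal B$, and hence
$$\pm2q(x,y)=q(x\pm y)-q(x)-q(y)\le10v^*.$$
By bilinearity,
$$|q(x,y)|\le5v^*\qquad\forall x,y\in K.\tag{5}$$
The set $G$ is symmetric. By steps 1 and 4, every vertex of $C$ is the $P$-part of a point of $G$. So every point of $C$ is the $P$-part of a point of $K$.

*Correctness.* Let $x^*$ be optimal, so that $x^*\in G$. In the last iteration, let $s$ be the largest number in $(0,1]$ with $sx^*_P\in3C$. By (4), there are $z\in\mathcal Z$ and $y\in K$ with $y_P\in C$ and $z=sx_P^*+\delta y_P$. The point
$$x'=\frac{sx^*+\delta y}{1+2\delta}$$
lies in $\mathcal B$ and has $x'_P=z'$. By (5) and Lemma 4, the point $x$ computed for $z'$ satisfies
$$q(x)\ge q(x')-\delta v\ge\frac{(s^2-15\delta)v^*}{(1+2\delta)^2}-\delta v.\tag{6}$$

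Suppose that $s<1$. Then $sx^*_P$ is on the boundary of $3C$, so the norm of $z'$ defined by $C$ is at least $(3-\delta)/(1+2\delta)>2$. Also, (6) gives $q(x)\ge-31\delta v\ge-v$. Step 4 would then have updated $C$, a contradiction.

Hence $s=1$, and (6) gives $q(x)\ge(1-20\delta)v^*$. The output has value at least $(1-\varepsilon/5)v^*/2\ge(1+\varepsilon/4)v^*/(2+\varepsilon)$. The slack allows $1/\sqrt2$ to be replaced by a slightly smaller rational. $\square$

### 5.2 Optimality of the running time

We use the Gap Exponential Time Hypothesis (Gap-ETH) [19, 20] in its bounded-occurrence form. It concerns 3-CNF formulas with $n$ variables, each occurring in at most $c_2$ clauses. It asserts that, for some constants $0<c_1\le1\le c_2$, no $O(2^{c_1n})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $c_1n$ clauses.

**Theorem 4.** *Assume Gap-ETH. There is $c>0$ such that, for every sufficiently small fixed $\varepsilon>0$, no algorithm achieves the ratio $2+\varepsilon$ in time $\varepsilon^{-ck}\operatorname{poly}(L)$. Here the number $k$ of exceptional rows is part of the input, and the polynomial may depend on $\varepsilon$.*

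*Proof.* See Appendix C.

By Theorem 3, every constant ratio above $2$ is achievable in polynomial time when $k=O(\log p)$. Theorem 4, after padding with unused variables, shows under Gap-ETH that this fails for any bound on $k$ that is $\omega(\log p)$.

## 6 Robust quadratic inequalities

In robust optimization, multipliers are used to certify that a quadratic inequality holds on an uncertainty set. The quality of a test is measured by the factor by which that set must be enlarged to guarantee acceptance [7]. We determine the best factor when the condition of [1] is kept for the Hessian and dropped for the linear term.

**Theorem 5.** *Let $f(x)=x^TA_0x+2b_0^Tx+c_0$, where $A_0$ is a Z-matrix and $b_0$ is arbitrary.*

*(a) If $f\ge\alpha$ on $\sqrt2\,\mathcal B$, there is $\lambda\ge0$ such that $f(x)+\sum_i\lambda_i(\|x_i\|^2-1)\ge\alpha$ for all $x$. This certifies $f\ge\alpha$ on $\mathcal B$.*

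*(b) For every fixed $1\le\rho<\sqrt2$, it is NP-hard to distinguish $f\ge\alpha$ on $\rho\mathcal B$ from $\min_{\mathcal B}f<\alpha$. This holds even if $b_0$ has only one positive entry.*

*Proof.* (a) By strict feasibility, the dual value is attained. It equals the minimum of $f(m)+\operatorname{tr}[A_0W]$ over $m$ and $W\succeq0$ with $\|m_i\|^2+\operatorname{tr}_iW\le1$. Take a minimizer and apply Lemma 1 to $A_0$ with $P=\emptyset$. Since $m\pm h\in\sqrt2\,\mathcal B$,
$$\alpha\le\tfrac12\big(f(m+h)+f(m-h)\big)=f(m)+h^TA_0h\le f(m)+\operatorname{tr}[A_0W].$$

(b) Choose $\varepsilon>0$ and a rational $\alpha$ with $\rho^2(1+\varepsilon)\le-\alpha<2-\varepsilon$. In the instance built for Theorem 2(b), fix $z=1$ and put $f=-q$. The only positive off-diagonal entry involves $z$, so it moves into $b_0$. In the satisfiable case, the feasible point constructed has $z=1$ and $f<\alpha$. Otherwise, homogeneity of $q$ gives $f\ge-\rho^2(1+\varepsilon)\ge\alpha$ on $\rho\mathcal B$. $\square$

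## Appendix A. Proofs for Sections 3 and 4

*Proof of Lemma 2.* Assign each unordered pair $\{a,j\}$ of distinct indices with $(F_0)_{aj}>0$ to one of its members $a\in P$. Let $\ell_a(x)=\sum_j(F_0)_{aj}x_j$, summed over the pairs assigned to $a$. Add scalar blocks $y_a$, $a\in P$, and set
$$\tilde q(x,y)=q(x)+\sum_{a\in P}\Big[2(x_a+y_a)\ell_a(x)-M'(x_a+y_a)^2\Big],\qquad M'=\frac1\eta\Big(1+\sum_{j,l}|(F_0)_{jl}|\Big)^2.$$
In the matrix of $-\tilde q$, each old positive entry at $(x_a,x_j)$ is cancelled and reappears with a negative sign at $(y_a,x_j)$. The only positive off-diagonal entries are at the $k$ pairs $(x_a,y_a)$.

We have $\tilde q(x,-x_P)=q(x)$. The linear map $x\mapsto(x,-x_P)$ carries feasible solutions of (QP) and of (2) to feasible solutions, so neither value decreases. Completing squares gives $\tilde q\le q+\sum_a\ell_a(x)^2/M'\le q+\eta$ on the feasible set. $\square$

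*Proof of Lemma 3.* Outside the rows of $z$, the only off-diagonal entries of $F_0$ join a coordinate of $u_{\ell e\theta}$ to some $w_v$. They equal $-M\pi_e\gamma\theta_2\le0$. This proves part 1.

In part 2 we have $|\ell(z)|\le1$ and $|w_v|\le1$, so
$$\|T_{\ell e\theta}\|^2\le\gamma^2d\,\big(\theta_1^2+2|\theta_1\theta_2||\bar w_e|+\theta_2^2\big)\le(1-\eta)^2(1+|\bar w_e|).$$
This is at most $1$ if $|\bar w_e|\le\eta$, and it is always at most $2$. Set $u_{\ell e\theta}=T_{\ell e\theta}$ in the first case and $u_{\ell e\theta}=0$ otherwise.

For part 3, let $(z,w,u)$ be feasible. Choose $\ell$ such that $t=\ell(z)$ has $|t|=\|z\|_{\mathcal L}$. Put $r=1+5\eta$ and
$$I_\pm=\{v:\ \pm w_v\ge0,\ t^2+w_v^2\ge r^2\}.$$

Suppose first that both sets have measure below $\eta$. Then some vertex lies in neither, so $t^2<r^2$. Consequently
$$q\le\sum_v\mu_v(t^2+w_v^2)\le r^2+2\eta\le1+14\eta.$$

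Otherwise, one of the two sets contains tuples of total weight at least $\delta$. On each such tuple $e$ the entries of $w$ have a common sign, so $t^2+\bar w_e^2\ge r^2$. By the Cauchy–Schwarz inequality and (1), some $\theta\in\Theta_1$ satisfies
$$\|T_{\ell e\theta}\|\ge\gamma\sqrt d\,|\theta_1t+\theta_2\bar w_e|\ge(1-3\eta)(1+5\eta)\ge1+\eta.$$
Since $\|u_{\ell e\theta}\|\le1$, the penalty in (3) is at least $M\delta\eta^2=4$. Hence $q\le3+1-4=0$. $\square$

## Appendix B. Proof of Proposition 2

We follow the reduction scheme of Dinur, Mossel and Regev [21], applied to a long odd cycle.

A unique game is a distribution on constraints $(s,t,\sigma)$, where $s$ is a left vertex, $t$ is a right vertex, and $\sigma$ is a permutation of $[R]$. A labeling $\Lambda$ satisfies the constraint if $\sigma(\Lambda(t))=\Lambda(s)$. The UGC states that for every $\xi>0$ there is $R$ for which it is NP-hard to distinguish value at least $1-\xi$ from value at most $\xi$.

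**The cycle.** Fix an odd $m\ge7/\eta^2$. Let $\mathsf T$ be the Markov operator on $\mathbb Z_m$ that adds $(m+1)/2$ or $(m-1)/2$ with equal probability. It is the random walk on an odd cycle, so it is symmetric and its nontrivial eigenvalues have modulus below one.

Let $\varphi(j)$ be $(2/\eta)\cos(2\pi j/m)$, truncated to $[-1,1]$. A step from $j$ to $j'$ changes the angle by $\pi\pm\pi/m$, so
$$|\varphi(j)+\varphi(j')|\le\frac{2\pi}{\eta m}\le\eta.\tag{7}$$
The fraction of $j$ with $|\varphi(j)|<1$ is at most $\eta/2+2/m\le\eta$. Hence $\mathbb E\varphi^2\ge1-\eta$.

Theorem 3.1 of [21] implies that there are $\kappa>0$ and $r\in\mathbb N$, depending only on $\eta$ and $\mathsf T$, with the following property. If $h:\mathbb Z_m^R\to[0,1]$ has $\mathbb Eh\ge\eta/2$ and $\langle h,\mathsf T^{\otimes R}h\rangle<\kappa$, then some coordinate $j$ has low-degree influence $\operatorname{Inf}_j^{\le r}(h)\ge\kappa$. These influences are convex in $h$, are at most $1$, and sum to at most $r$. Set $\delta=\eta\kappa/4$.

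**The graph.** Its vertices are the pairs $(t,\omega)$ with $\omega\in\mathbb Z_m^R$. Under $\mu$, the vertex $t$ has its marginal distribution and $\omega$ is uniform.

To sample an edge, draw $s$ and then two conditionally independent constraints $(s,t,\sigma)$ and $(s,t',\sigma')$. Draw a uniform $\omega$ and take one step of $\mathsf T^{\otimes R}$ to $\omega'$. The edge joins $(t,\omega\circ\sigma)$ and $(t',\omega'\circ\sigma')$.

**Completeness.** Given a labeling of value at least $1-\xi$, put $w_{(t,\omega)}=\varphi(\omega_{\Lambda(t)})$. Then $\sum_v\mu_vw_v^2\ge1-\eta$. With probability at least $1-2\xi$, both sampled constraints are satisfied. The endpoint values are then $\varphi(\omega_{\Lambda(s)})$ and $\varphi(\omega'_{\Lambda(s)})$, and (7) applies.

**Soundness.** Suppose that $\mu(I)\ge\eta$ and that the edges inside $I$ have weight below $\delta$. Let $h_t$ be the indicator of $\{\omega:(t,\omega)\in I\}$, and let $h_s(\omega)=\mathbb E[h_t(\omega\circ\sigma)\mid s]$. Then
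$$\mathbb E_s\mathbb Eh_s\ge\eta,\qquad\mathbb E_s\langle h_s,\mathsf T^{\otimes R}h_s\rangle<\eta\kappa/4.$$
With probability at least $\eta/4$, the vertex $s$ therefore has both $\mathbb Eh_s\ge\eta/2$ and $\langle h_s,\mathsf T^{\otimes R}h_s\rangle<\kappa$. Label each such $s$ by a coordinate $\Lambda(s)$ of influence at least $\kappa$.

By convexity, with conditional probability at least $\kappa/2$ the coordinate $\sigma^{-1}(\Lambda(s))$ has influence at least $\kappa/2$ on $h_t$. Each $h_t$ has at most $2r/\kappa$ such coordinates. Choosing $\Lambda(t)$ uniformly among them satisfies constraints of expected weight at least $\eta\kappa^2/(16r)$. Taking $\xi$ smaller than this number and than $\zeta/2$ completes the proof. $\square$

## Appendix C. Proof of Theorem 4

We encode several bits in one planar vector, following the approach to norm maximization in [22], and insert the resulting norm into (3).

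For an integer $b\ge1$, put $\Delta=4^{-b}/3$ and $\sigma=c_1\Delta/(2c_2)$, where we may take $c_1,c_2$ rational. Choose the largest $b$ with $\sigma\ge2\varepsilon$. For small $\varepsilon$ we have $b\ge\frac13\log_2(1/\varepsilon)$.

Identify the $b$-bit strings with $j=0,\dots,2^b-1$. Let $p_j\in\mathbb Q^2$ be the unit vector at angle $2\arctan(j2^{-b})$. Distinct angles differ by at least $2^{-b}$ and by less than $\pi/2$, so
$$|p_j^Tp_l|\le1-\Delta\qquad(j\ne l).\tag{8}$$
Let $\Pi=\operatorname{conv}\{\pm p_j\}$. Writing $y\in\Pi$ as a convex combination of the vertices shows that
$$\|y\|^2\le\max_j|p_j^Ty|\le1.\tag{9}$$

Take a Gap-ETH formula with $n\ge b$ variables. Split the variables into $m\le2n/b$ groups of $b$ bits, padding the last group. Put $k=2m$ and $z=(z^1,\dots,z^m)$ with $z^t\in\mathbb R^2$. Choose $\mathcal L$ so that $\|z\|_{\mathcal L}\le1$ expresses the following conditions:

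- every coordinate of $z$ lies in $[-1,1]$, and $z^t\in\Pi$ for every $t$;
- for each clause, with $S$ the set of groups that it meets, each assignment $(j_t)_{t\in S}$ that violates it, and all choices of signs,
$$\Big|\sum_{t\in S}\pm p_{j_t}^Tz^t\Big|\le|S|-\Delta.\tag{10}$$

For fixed $b$ we have $|\mathcal L|=O(n)$. Put $g(z)=(1+\sigma)\|z\|^2/m$, which is at most $3$ on $[-1,1]^k$.

If the formula is satisfiable, encode a satisfying assignment by $z^t=p_{j_t}$. By (8), $\|z\|_{\mathcal L}\le1$, and $g(z)=1+\sigma$.

Now suppose that every assignment violates at least $c_1n$ clauses, and let $\|z\|_{\mathcal L}\le1$. Decode each group by a string $j_t$ that maximizes $|p_{j_t}^Tz^t|$. For every clause violated by this assignment, (9) and (10) give $\sum_{t\in S}(1-\|z^t\|^2)\ge\Delta$. Each group meets at most $c_2b$ clauses, so
$$\sum_t(1-\|z^t\|^2)\ge\frac{c_1n\Delta}{c_2b}\ge\sigma m.$$
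Thus $g(z)\le1-\sigma^2$. By homogeneity, $g(z)\le\|z\|_{\mathcal L}^2$ for all $z$.

Choose $0<\eta\le1/15$ with $(2+\varepsilon)(1+14\eta)<2+2\varepsilon$. Apply Proposition 1 to the same formula and form instance (3) with $\delta=1/|E|$. Its size is polynomial in $n$, and it has $k$ exceptional rows. By Lemma 3, $v^*\ge2+\sigma\ge2+2\varepsilon$ in the satisfiable case, and $v^*\le1+14\eta$ in the other. An algorithm with ratio $2+\varepsilon$ distinguishes the two.

Finally, $k\le12n/\log_2(1/\varepsilon)$, so $\varepsilon^{-ck}\le2^{12cn}$. With $c=c_1/13$, the stated running time would contradict Gap-ETH. $\square$
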